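\documentclass[11pt]{article}
\usepackage{latexsym}
\usepackage{theorem}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\theorembodyfont{\rmfamily}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}

\title{A Sharp Connectivity Threshold for the Booby Trap Game on Networks with Short Arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
In the booby trap game of Lidbetter and Lin, a defender hides $k$ traps in a network of length 1, and an attacker picks a connected subset, whose length he earns if it holds no trap.
By scattering the traps independently and uniformly, the defender concedes at most $k^k/(k+1)^{k+1}$, which is the value of the game in Euclidean space.
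We ask how much more the defender can gain from the shape of the network.
For $d$-connected networks whose arcs have length $o(1/k^2)$, we determine the least possible value up to a factor $1+o(1)$ as $d\to\infty$, uniformly over $k<d$.
Complete bipartite networks are asymptotically extremal.
If $d=k+1$, the least value is asymptotic to $1/(k\ln k)$.
If $d\ge ek/(e-1)$, every such network has asymptotically the Euclidean value, so uniform scattering is asymptotically optimal, and the constant $e/(e-1)$ cannot be lowered.
For planar networks and for networks of bounded degree, with arbitrary arc lengths, we show that uniform scattering is asymptotically optimal as $k\to\infty$ if and only if no $O(k)$ points cut a fixed fraction of the network into pieces of length $O(1/k)$.
\end{abstract}

\section{Introduction}

We study a zero-sum game in which a defender conceals $k$ traps in a network of total length 1, and an attacker selects a connected part of the network.
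The attacker wins the length of that part if it is free of traps, and wins nothing otherwise.
The network might be the street plan of a city, with hidden cameras as traps, or a communication system in which an intruder spreads along links and some locations are monitored.
The simplest defense, the \textit{uniform strategy}, ignores the layout and places the traps independently and uniformly at random.
A more careful defender could guard junctions and keep her traps apart.
This paper investigates when such care pays, and by how much.

The game is due to \cite{LL24}.
They show that its counterpart in Euclidean space, where the attacker may take any measurable set, has the value
\[
v_k=\max_{0\le x\le1}x(1-x)^k=\frac{k^k}{(k+1)^{k+1}}\sim\frac1{ek},
\]
and that the uniform strategy is optimal there.
For one trap, they prove that every 2-connected network has this same value.
For $k\ge2$ they solve the circle and the line, which have the smaller value $1/(4k)$.
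These results raise the question of what connectivity guarantees the attacker against $k$ traps, and how much of it makes a network behave like open space.

Our main result, Theorem~\ref{thm:main}, answers this question for $d$-connected networks whose arcs have length $o(1/k^2)$, as $d\to\infty$.
The least value of such a network is asymptotic to the value of an explicit game in which each player chooses a single number.
There are two thresholds.
The first is at $d=k+1$, where the guaranteed value jumps from $0$ to $(1+o(1))/(k\ln k)$.
The second is at
\[
d=\frac{e}{e-1}\,k\approx1.582\,k.
\]
From there on, \textit{every} such network has value $(1-o(1))v_k$, whatever its shape, and this fails for every smaller multiple of $k$.
An example shows that the order $1/k^2$ in the condition on the arcs cannot be relaxed.

Street plans are far from highly connected, so we also give a criterion that suits them.
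Any network has nearly the Euclidean value unless $O(k)$ points cut a fixed fraction of it into pieces that have length $O(1/k)$ and at most $1/2$.
For large $k$, the converse holds on planar networks and on networks of bounded degree.
For example, the uniform strategy is asymptotically optimal on the $n\times n$ grid exactly when $k=o(n^2)$.

The closest work since \cite{LL24} is that of \cite{Rostami}, who proves their conjecture about one trap on a tree and finds the worst-case loss, with one trap, from attacking a single part of a fixed partition.
That paper also shows that overlapping sets can beat partitions when there are two traps.
A version of the game played on boxes appears in \cite{LL20}, and \cite{AlpernGal} and \cite{Hohzaki} survey search games at large.
We know of no earlier solution, exact or asymptotic, for a broad class of networks with several traps.

Known decompositions of highly connected graphs do not give our bounds.
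\cite{Gyori} and \cite{Lovasz} split a $d$-connected graph into $d$ connected parts of prescribed sizes, but attacking one of $m$ equal parts guarantees only $(m-k)/m^2$.
This is never more than $1/(4k)$, and is only $1/(k+1)^2$ when $m=k+1$.
The packings of connected dominating sets in \cite{CGK} lose an unavoidable factor that is logarithmic in the number of nodes, whereas our bounds do not depend on that number.
Our attacker joins many small, independently chosen pieces to one random node by paths that are rarely trapped.
Several familiar techniques enter the construction, and each is credited where it is used.

Section~\ref{sec:network} sets up the game and two preliminary lemmas.
Section~\ref{sec:bipartite} studies complete bipartite networks, and Section~\ref{sec:connected} proves that they are asymptotically extremal.
Section~\ref{sec:planar} treats planar networks and networks of bounded degree.
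Section~\ref{sec:conclusions} lists open questions.

\section{Booby Trap Game on a Network}
\label{sec:network}

A network $Q$ consists of the \textit{nodes} and \textit{arcs} of a finite connected graph, each arc being an open interval of positive length.
Length is denoted by $\la$, and $\la(Q)=1$.
We assume that there are no loops or parallel arcs, which can always be arranged by subdividing arcs without changing the game.
The defender chooses a set $X$ of $k$ points, the attacker chooses a connected set $S$, and the attacker receives $\la(S)$ if $S\cap X=\emptyset$ and $0$ otherwise.
The next lemma is known from the journal version of \cite{LL24}, and we include a proof for completeness.

\begin{lemma}\label{lem:value}
The game with $k$ traps on $Q$ has a value, which we denote by $V_k(Q)$.
\end{lemma}
\textit{Proof.}
Subdivide each arc into $m\ge3$ equal parts, and restrict the attacker to connected unions of nodes and arcs of the subdivided network.
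The restricted game is essentially finite, so it has a value $V^{(m)}$.
A connected set partially covers at most two parts of each original arc.
Deleting those parts leaves a connected or empty set that is shorter by at most $2/m$.
Hence, in the original game, the attacker can guarantee $V^{(m)}$ and the defender can guarantee $V^{(m)}+2/m$.
Now let $m\to\infty$.
\hfill $\Box$

\bigskip

The uniform strategy shows that $V_k(Q)\le v_k$.
By Lemma~\ref{lem:value}, we can prove a lower bound by fixing an arbitrary mixed strategy of the defender and finding a good reply, which may be random.
Given such a strategy, $X$ is a random set, and we write $p(S)=\E|X\cap S|$.
For a node $u$, let $\mathrm{st}(u)$ consist of $u$ and the arcs at $u$, and define the \textit{weight} of $u$ by
\[
q(u)=p(\mathrm{st}(u))+k\la(\mathrm{st}(u)).
\]
The weight of a path or of a set of nodes is the sum of the weights of its nodes.
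Each arc has two ends, so the total weight is at most $4k$.

A network is \textit{$d$-connected} if its graph has more than $d$ nodes and stays connected when fewer than $d$ nodes are deleted together with their arcs.
We use this property through the fan lemma of \cite{Dirac}: if $H$ is a set of at least $d$ nodes and $u\notin H$ is a node, then there are $d$ paths from $u$ to $H$ that pairwise share only $u$ and meet $H$ only at their last nodes.
In particular, each component of $Q\setminus H$ that contains a node has at least $d$ nodes of $H$ on its boundary.
Every other component is a single arc with both ends in $H$.

Given $H$ and a number $s>0$, call a component of $Q\setminus H$ \textit{short} if its length is at most $s$, and \textit{long} otherwise.
We divide the long components by the usual bottom-up splitting of a tree; see \cite{PerlSchach}, for example.

\begin{lemma}\label{lem:bundles}
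Let $H$ be any set of nodes, and suppose that no arc is longer than $s$.
The long components of $Q\setminus H$ can be partitioned into unions of nodes and arcs, called \textit{bundles}, with the following properties.
Each bundle $F$ satisfies $s\le\la(F)<3s$ and has a \textit{root}, which is a node $t(F)\notin H$ such that $F\cup\{t(F)\}$ is connected.
\end{lemma}
\textit{Proof.}
A long component contains a node.
Take a rooted spanning tree of its nodes, and hang each of its other arcs from one end that lies in the component.
A \textit{branch} at a node is an arc leading down from it together with everything below that arc.

While the tree has length at least $s$, choose a lowest node $t$ whose branches have total length at least $s$.
Each of these branches is shorter than $2s$, so an inclusion-minimal collection of them with length at least $s$ has length less than $2s$.
Remove such a collection and make it a bundle with root $t$, leaving $t$ in the tree.
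When the process stops, the remainder is connected, is shorter than $s$, and contains the last root.
Add it to the last bundle.
\hfill $\Box$

\section{Booby Trap Game on a Complete Bipartite Network}
\label{sec:bipartite}

In the network $K_{d,N}$, each of $d$ \textit{hubs} is joined to each of $N$ other nodes by an arc of length $1/(dN)$.
It is $d$-connected when $N\ge d$.
The defender can use a trap either to guard a hub or to threaten the arcs, which suggests the following \textit{hub game} for $1\le k<d$.
The attacker chooses $x\in[0,1]$, the defender chooses $j\in\{0,\ldots,k\}$, and the payoff is
\[
b(x,j)=x(1-x)^j\left(1-\frac{k-j}{d}\right).
\]
By the minimax theorem, the hub game has a value $B(k,d)$ and both players have optimal mixed strategies.

\begin{lemma}\label{lem:bipartite}
If $k<d$, then $V_k(K_{d,N})\le\max\{B(k,d),1/N\}$.
If $k\ge d$, then $V_k(K_{d,N})\le1/N$.
\end{lemma}
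\textit{Proof.}
A connected set without a hub has length at most $1/N$, which settles the case $k\ge d$.
For $k<d$, the defender draws $j$ from an optimal strategy in the hub game, guards a uniformly random set of $k-j$ hubs, and places $j$ traps independently and uniformly.
Given $j$, a set of length $x$ that contains a hub earns at most $b(x,j)$.
\hfill $\Box$

\bigskip

We next estimate $B(k,d)$.
Write $r=d-k$ and $\kappa=\ln(d/r)$, so that $b(x,j)=x(1-x)^j(r+j)/d$.

\begin{lemma}\label{lem:hubgame}
The hub game has the following properties.
\begin{enumerate}[label=(\alph*)]
\item We have $\min\{v_k,(1-k/d)/(k+1)\}\le B(k,d)\le v_k$.
If $d\ge2k$, then $B(k,d)=v_k$ and $x=1/(k+1)$ is optimal.
\item We have $B(k,d)\le1/(d\kappa)$. If $\kappa\ge1$, then also
\[
B(k,d)\ge\frac{1-1/\kappa}{d(1+\kappa+\ln\kappa)}.
\]
\item If $k\to\infty$ and $d/k\to\alpha$, where $1<\alpha<e/(e-1)$, then $\limsup kB(k,d)<1/e$.
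\end{enumerate}
\end{lemma}
\textit{Proof.}
(a) The choice $j=k$ gives the upper bound.
For $x=1/(k+1)$, the function $\ln b(x,j)$ is concave in $j$, so it is smallest at $j=0$ or $j=k$.
This gives the lower bound.
The last claim follows because $(k/(k+1))^k\le1/2$.

(b) Let the defender choose $j$ with probability proportional to $1/(r+j)$.
The normalizing sum is at least $\kappa$, and $\sum_jx(1-x)^j\le1$, so the expected payoff is at most $1/(d\kappa)$.

For the lower bound, put $a=1/(d\kappa)\le1/r$, and let $x$ have density proportional to $(1-x)^{r-1}/x$ on $[a,1]$.
Splitting the normalizing integral at $1/r$ bounds it by $\ln(1/(ra))+1=1+\kappa+\ln\kappa$.
For every $j$,
\[
\int_a^1b(x,j)\frac{(1-x)^{r-1}}{x}\,dx=\frac{(1-a)^{r+j}}{d}\ge\frac{1-1/\kappa}{d}.
\]

(c) Since $1-1/\alpha<1/e$, we can fix $\eta\in(0,1)$ and $c$ with $(\alpha-1+\eta)/\alpha<c<1/e$.
Let the defender play $j=\lceil\eta k\rceil$ with probability $\theta$, and $j=k$ otherwise.
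For large $k$, the expected payoff of $x=z/k$, multiplied by $k$, is at most
\[
(1-\theta)ze^{-z}+\theta cze^{-\eta z}.
\]
On some neighborhood of $z=1$, the supremum of $cze^{-\eta z}$ is less than $1/e$.
Outside that neighborhood, the supremum of $ze^{-z}$ is less than $1/e$, and $cze^{-\eta z}$ is bounded.
A small fixed $\theta>0$ therefore makes the supremum over all $z\ge0$ less than $1/e$.
\hfill $\Box$

\bigskip

The constant $e/(e-1)$ has a simple meaning.
A set of length $1/k$ escapes $k$ scattered traps with probability about $1/e$, and a given hub escapes $k$ guards with probability $1-k/d$.
The two probabilities agree when $d=ek/(e-1)$.

The last lemma of this section says that when the value has order $1/k$, the attacker needs only sets whose length is $O(1/k)$.

\begin{lemma}\label{lem:truncate}
For every $\eps\in(0,1)$ and $\sigma>0$, there is an $A\ge1$ with the following property.
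If $d\ge4A$ and $B(k,d)\ge\sigma/k$, then some mixed strategy supported on $[0,\min\{1/2,A/k\}]$ guarantees the attacker $(1-2\eps)B(k,d)$ in the hub game.
\end{lemma}
\textit{Proof.}
Put $\beta=e^{-1/\sigma}$ and $a=4/(\eps\beta)$, and choose $A\ge a$ with $Ae^{-A/a}\le\eps\sigma$.
If $d\ge2k$, use Lemma~\ref{lem:hubgame}(a).
Otherwise $A/k<1/2$, and Lemma~\ref{lem:hubgame}(b) gives $\kappa\le1/\sigma$, so $r/d\ge\beta$.

With probability $\eps$, the attacker plays $x=a/k$.
With probability $1-\eps$, he draws $x$ from an optimal strategy and replaces it by $0$ if it exceeds $A/k$.
Against $j\le k/a$, the first option alone contributes at least
\[
\eps\,\frac ak\left(1-\frac ak\right)^{k/a}\beta\ge\frac{\eps a\beta}{4k}=\frac1k\ge B(k,d).
\]
Against $j>k/a$, every $x>A/k$ has $b(x,j)\le xe^{-xk/a}\le(A/k)e^{-A/a}\le\eps B(k,d)$.
The second option then contributes at least $(1-\eps)^2B(k,d)$.
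\hfill $\Box$

\section{Booby Trap Game on a Highly Connected Network}
\label{sec:connected}

This section shows that, for large $d$, no $d$-connected network with short arcs is noticeably easier to defend than $K_{d,N}$ with $N$ large.

\begin{theorem}\label{thm:main}
For every $\eps>0$, there exist $d_0$ and $\ell_0>0$ with the following property.
If $d\ge d_0$, $1\le k<d$, and $Q$ is a $d$-connected network with no arc longer than $\ell_0/k^2$, then
\[
V_k(Q)\ge(1-\eps)B(k,d).
\]
\end{theorem}

The proof uses two replies for the attacker.
The \textit{hub strategy} covers the case where $B(k,d)$ is much smaller than $1/k$, and the \textit{sampling strategy} covers the rest.

\subsection{Attacker's Hub Strategy}

A defender who concedes much less than $1/k$ must guard certain nodes almost always, and those nodes must cut nearly all of the network into short components.
This structure resembles the crown decompositions of \cite{Casel}, but here we read it off the defender's strategy.

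\begin{lemma}\label{lem:hub}
Let $0<\eps<1/9$ and $k<d$.
If $Q$ is $d$-connected and has no arc longer than $\eps^2/d^2$, then
\[
V_k(Q)\ge\min\left\{\frac{\eps^3}{2k},\,(1-9\eps)B(k,d)\right\}.
\]
\end{lemma}
\textit{Proof.}
Put $s=\eps^2/k$, and fix a strategy of the defender against which every connected set earns at most $\eps^3/(2k)=\eps s/2$.
It suffices to find a reply that earns $(1-9\eps)B(k,d)$.
Let $H$ consist of the nodes that are trapped with probability at least $1-\eps$.
If there are fewer than $d$ of them, add arbitrary nodes to make $d$.
Then $d\le|H|\le d/(1-\eps)$.

Apply Lemma~\ref{lem:bundles}.
For a bundle $F$, the set $F\cup\{t(F)\}$ is free of traps with probability at most $\eps/2$, while $t(F)$ is free with probability more than $\eps$.
Hence $p(F)\ge\eps/2$.
There are thus at most $2k/\eps$ bundles, and their total length is at most $6\eps$.
The arcs with both ends in $H$ have total length at most $|H|^2\eps^2/(2d^2)\le\eps$.
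Call the short components that contain a node \textit{cells}.
The cells have total length at least $1-7\eps$.
At most $k$ of them are trapped, so the untrapped cells always have total length at least $1-8\eps$.

Given $x\in[0,1]$, the attacker chooses $h\in H$ uniformly, and selects each cell that borders $h$ independently with probability $x$.
He takes $h$ and the selected cells.
Fix $X$, and let $J=|X\setminus H|$.
Each cell borders at least $d-(k-J)$ untrapped nodes of $H$, and at most $J$ cells are trapped.
Summing over the untrapped cells shows that the expected payoff is at least
\[
(1-8\eps)\,\frac{d-(k-J)}{|H|}\,x(1-x)^J\ge(1-9\eps)\,b(x,J).
\]
The distribution of $J$ is a mixed strategy for the defender in the hub game, so $\E\, b(x,J)\ge B(k,d)$ for some $x$.
\hfill $\Box$

\subsection{Attacker's Sampling Strategy}

Fix a strategy of the defender.
A \textit{layout} with parameters $d\ge1$ and $s>0$ consists of the following.
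\begin{enumerate}
\item A nonempty finite family of disjoint sets $F$, called \textit{cells}, with $0<\la(F)\le3s$.
\item A set $L$ of nodes and, for each cell, $d$ distinct members of $L$, called its \textit{ports}.
\item For each cell $F$ and each of its ports $h$, a set $I(F,h)$, called a \textit{link}, such that $F\cup I(F,h)\cup\{h\}$ is connected.
\end{enumerate}
Links may be empty, and they may meet cells or other links.
The \textit{coverage} and the \textit{cost} of the layout are
\[
\Lambda=\sum_F\la(F)\qquad\text{and}\qquad c=\frac1d\sum_F\ \sum_{h\text{ a port of }F}p(I(F,h)).
\]

The sampling strategy depends on a number $x\in(0,1/2]$ and an integer $M\ge1$.
The attacker draws an initial cell, choosing $F$ with probability $\la(F)/\Lambda$, and then draws a sequence $\tau=(h_1,\ldots,h_M)$ of its ports independently and uniformly.
Let $\cN(\tau)$ be the family of cells that have all of $h_1,\ldots,h_M$ among their ports, and put
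\[
w=\frac1\Lambda\sum_{F\in\cN(\tau)}\la(F),\qquad y=\frac xw\ge x.
\]
If $y<1$, he selects each cell of $\cN(\tau)$ independently with probability $y$, and otherwise he selects none.
He takes the connected set formed by $h_1$, the selected cells, and their links to $h_1$.

Although only $h_1$ is used to connect the cells, the other ports have a purpose.
The defender may put her traps in cells whose ports she leaves unguarded, so that an unguarded $h_1$ signals that the cells are dangerous.
Since $\cN(\tau)$ is symmetric in the $M$ ports, what matters is the fraction $\phi$ of the entries of $\tau$ that are not in $X$, and for large $M$ this fraction obeys the law of large numbers.
Passing to the common neighbors of a random sequence is an idea borrowed from dependent random choice \citep{FoxSudakov}.

\begin{lemma}\label{lem:sampling}
Let $j(X)$ be the number of trapped cells, and let $f(X)\in[0,1]$ be any measurable function of $X$.
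The sampling strategy earns at least $x\left(\E[f(X)(1-x)^{j(X)}]-\Delta\right)$, where
\begin{equation}\label{eq:error}
\Delta=(1-\Lambda)+\E(f(X)-\phi)^++2x\left(\Big(\frac{|L|}{d}\Big)^M-1\right)+3sk+(x+3s)c.
\end{equation}
\end{lemma}
\textit{Proof.}
A sequence $\tau\in L^M$ is drawn with probability $w/d^M$, and each cell belongs to $\cN(\tau)$ for exactly $d^M$ sequences.
Hence, for any cell $F$ and any function $g$ on its ports,
\begin{equation}\label{eq:identity}
\E\left[\frac{\one\{F\in\cN(\tau)\}\,g(h_1)}{w}\right]=\frac1d\sum_hg(h),\qquad\E\left[\frac1w\right]\le\Big(\frac{|L|}d\Big)^M.
\end{equation}
In particular, if $n$ is the number of trapped cells in $\cN(\tau)$, then $\E[n/w\mid X]=j(X)\le k$.

Let $Y$ be the total length of the selected cells.
The payoff is at least $Y_1-Y_2$, where
\[
Y_1=Y\cdot\one\{h_1\notin X\text{ and no selected cell is trapped}\},\qquad
Y_2=Y\sum_{F\text{ selected}}|X\cap I(F,h_1)|.
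\]

First, consider $Y_2$.
Given $\tau$ and given that $F$ is selected, the mean of $Y$ is at most $yw\Lambda+\la(F)\le x+3s$.
The attacker's choices are independent of $X$, so \eqref{eq:identity} gives
\begin{equation}\label{eq:links}
\E Y_2\le(x+3s)\,\E\Big[y\sum_{F\in\cN(\tau)}p(I(F,h_1))\Big]=x(x+3s)c.
\end{equation}

Second, consider $Y_1$.
We claim that if $y<1$, then
\begin{equation}\label{eq:power}
(1-y)^n\ge(1-x)^{n/w}-2(y-x).
\end{equation}
Let $\psi(z)=-\ln(1-z)/z$.
Power series show that $\psi(z)$ increases and $(1-z)\psi(z)$ decreases on $(0,1)$, so $\theta=\psi(y)/\psi(x)$ lies between $1$ and $(1-x)/(1-y)$.
With $a=(1-x)^{n/w}$, we have $(1-y)^n=a^\theta$.
The weighted inequality of arithmetic and geometric means gives $a\le a^\theta/\theta+1-1/\theta$.
Therefore $a-a^\theta\le1-1/\theta\le(y-x)/(1-x)$, which proves \eqref{eq:power}.

The untrapped cells of $\cN(\tau)$ have total length at least $w\Lambda-3sn$.
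If $y<1$, it follows that
\begin{align*}
\E[Y_1\mid X,\tau]&\ge\one\{h_1\notin X\}\,(1-y)^n\,y\,(w\Lambda-3sn)\\
&\ge x\Lambda\,\one\{h_1\notin X\}(1-x)^{n/w}-2x(y-x)-3syn.
\end{align*}
If $y\ge1$, the last expression is at most $0$, so it is still a lower bound.
Now take expectations.
Permuting the entries of $\tau$ changes neither its probability nor $n$ nor $w$, so we may replace $\one\{h_1\notin X\}$ by $\phi$.
By \eqref{eq:identity},
\begin{equation}\label{eq:cells}
\frac{\E Y_1}{x}\ge\E[\phi(1-x)^{n/w}]-(1-\Lambda)-2x\left(\Big(\frac{|L|}d\Big)^M-1\right)-3sk.
\end{equation}
Finally, $\phi(1-x)^{n/w}\ge f(X)(1-x)^{n/w}-(f(X)-\phi)^+$, and Jensen's inequality gives $\E[(1-x)^{n/w}\mid X]\ge(1-x)^{j(X)}$.
Combining these facts with \eqref{eq:links} and \eqref{eq:cells} proves the lemma.
\hfill $\Box$

\subsection{Choosing the Layout}

A good layout needs both a small set $L$ and a small cost.
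We obtain both by placing nodes in $L$ at random in proportion to their weights, much as \cite{ThorupZwick} sample nodes in order to approximate distances.

\begin{lemma}\label{lem:layout}
For every $A\ge1$ and $\eta\in(0,1)$, there exist $d_1$ and $\ell_1>0$ with the following property.
Let $d\ge d_1$ and $k<d$, and let $Q$ be $d$-connected with no arc longer than $\ell_1/d^2$.
For each strategy of the defender, there is a random variable $J\in\{0,\ldots,k\}$ such that, for every $x\in[0,\min\{1/2,A/k\}]$, some reply earns at least $\E\,b(x,J)-23\eta x$.
\end{lemma}
\textit{Proof.}
Put
\[
s=\frac\eta k,\quad\delta=\frac{\eta^2}A,\quad M=\lceil\eta^{-2}\rceil,\quad
\ell_1=\frac{\eta}{(1+4/\delta)^2},\quad d_1=\frac{2A}{\eta}\Big(1+\frac8\delta\Big)^M.
\]
No arc is longer than $s$.
Fix a set $H_0$ of $d$ nodes, and let $H$ consist of $H_0$ and all nodes of weight at least $\delta$, so that $|H|\le d+4k/\delta$.
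The cells are the bundles of Lemma~\ref{lem:bundles} and the short components of $Q\setminus H$ that contain a node.
They cover all arcs except those with both ends in $H$, so $1-\Lambda\le|H|^2\ell_1/d^2\le\eta$.

Form $L$ by adding to $H$ each other node $u$ independently with probability $q(u)/\delta$.
A cell that is a short component takes $d$ nodes of $H$ on its boundary as ports, with empty links.
For a bundle $F$, use the fan lemma to fix $d$ paths from $t(F)$ to $H$ before $L$ is drawn.
On each path, the first node of $L$ after $t(F)$ is a port.
Its link is the part of the path before the port, including $t(F)$.
The $d$ ports are distinct.

Let $t(F),u_1,\ldots,u_m$ be the nodes outside $H$ on one of these paths, in order.
Every arc of the link has an end in the link, so the mean of $p(I(F,h))$ over the choice of $L$ is at most
\[
q(t(F))+\delta\sum_{i=1}^m\frac{q(u_i)}\delta\prod_{l<i}\Big(1-\frac{q(u_l)}\delta\Big)\le2\delta.
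\]
The inequality holds because the sum is the probability that some $u_i$ joins $L$.
There are at most $1/s$ bundles, so the mean cost is at most $2\delta/s$.
The mean of $|L\setminus H_0|$ is at most $4k/\delta$.
Dividing each of these two quantities by its bound and adding, we see that some outcome satisfies
\[
c\le4\delta/s\qquad\text{and}\qquad|L|\le d+8k/\delta.
\]
Fix such an outcome.

Let $J=|X\setminus H|$ and $f(X)=1-(k-J)/d$.
The case $x=0$ is trivial, so let $x>0$ and apply Lemma~\ref{lem:sampling}.
The cells avoid $H$, so $j(X)\le J$, and hence $xf(X)(1-x)^{j(X)}\ge b(x,J)$.
It remains to bound the five terms of \eqref{eq:error}.

The first term is at most $\eta$.
For the second, condition on $X$ and the initial cell.
The fraction of the entries of $\tau$ in $X\cap H$ has mean at most $1-f(X)$ and standard deviation at most $1/\sqrt M\le\eta$.
The fraction in $X\setminus H$ has unconditional mean at most $\delta\le\eta$, because a node outside $H$ is trapped with probability less than $\delta$.
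The second term is therefore at most $2\eta$.
Since $k/d\le1$, convexity gives
\[
\Big(1+\frac{8k}{\delta d}\Big)^M-1\le\frac kd\Big(1+\frac8\delta\Big)^M,
\]
so the third term is at most $2A(1+8/\delta)^M/d\le\eta$.
The fourth term is $3\eta$, and the fifth is at most $(4A/k)(4\delta/s)=16\eta$.
Hence $\Delta\le23\eta$.
\hfill $\Box$

\subsection{The Connectivity Threshold}

\textit{Proof of Theorem~\ref{thm:main}.}
It suffices to prove the bound $(1-9\eps)B(k,d)$ for $\eps<1/9$.
Put $\sigma=\eps^3/2$, take $A$ from Lemma~\ref{lem:truncate}, put $\eta=\eps\sigma/(23A)$, and take $d_1$ and $\ell_1$ from Lemma~\ref{lem:layout}.
Let $d_0=\lceil\max\{d_1,4A\}\rceil$ and $\ell_0=\min\{\eps^2,\ell_1\}/d_0^2$.

If $d>\max\{2k,d_0\}$, replace $d$ by this maximum.
The network is still $d$-connected, and $B(k,d)$ is unchanged by Lemma~\ref{lem:hubgame}(a).
We may thus assume $d\le d_0k$, so that no arc is longer than $\min\{\eps^2,\ell_1\}/d^2$.

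If $B(k,d)\le\sigma/k$, the bound follows from Lemma~\ref{lem:hub}.
Otherwise, fix a strategy of the defender.
The attacker draws $x$ from the strategy of Lemma~\ref{lem:truncate} and uses the reply of Lemma~\ref{lem:layout}.
Since $J$ does not depend on $x$, he earns at least
\[
(1-2\eps)B(k,d)-23\eta A/k\ge(1-3\eps)B(k,d),
\]
as required.
\hfill $\Box$

\bigskip

Take the infimum of $V_k(Q)$ over all $d$-connected networks with no arc longer than $\ell$, and let $W(k,d)$ be its limit as $\ell\to0$.
This is the payoff that $d$-connectivity guarantees when arcs are short.
By Lemma~\ref{lem:bipartite}, $W(k,d)=0$ if $d\le k$.

\begin{corollary}\label{cor:threshold}
Let $d\to\infty$, with $k$ varying in any way subject to $1\le k<d$.
Then $W(k,d)/B(k,d)\to1$, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $d/k\to1$, then
\[
W(k,d)\sim\frac{1}{k\ln(k/(d-k))}.
\]
\item If $d/k\to\alpha$, where $1<\alpha<e/(e-1)$, then $W(k,d)/v_k$ is eventually bounded away from both $0$ and $1$.
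\item If $\liminf d/k\ge e/(e-1)$, then $V_k(Q)/v_k\to1$ along every sequence of $d$-connected networks $Q$ whose longest arc has length $o(1/k^2)$.
The uniform strategy is asymptotically optimal on these networks.
\end{enumerate}
\end{corollary}
\textit{Proof.}
Lemma~\ref{lem:bipartite} with $N\to\infty$ gives $W(k,d)\le B(k,d)$, and Theorem~\ref{thm:main} gives the matching lower bound.
Parts (a) and (b) then follow from Lemma~\ref{lem:hubgame} and the limit $kv_k\to1/e$.
For (c), Lemma~\ref{lem:hubgame}(a) gives
\[
\frac{B(k,d)}{v_k}\ge\min\left\{1,\Big(1-\frac kd\Big)\Big(1+\frac1k\Big)^k\right\}.
\]
The right-hand side tends to $1$ along subsequences where $k$ is bounded, and also along those where $k\to\infty$.
Now apply Theorem~\ref{thm:main}.
\hfill $\Box$

\bigskip

The condition on the arcs has the right order.
Consider the complete network on $d+1$ nodes with equal arcs, and let $k=d-1\ge1$.
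This network is $d$-connected, and its arcs are shorter than $2/k^2$.
Let the defender trap all but two random nodes.
Connected sets with zero, one and two nodes earn at most $2/(d(d+1))$, $4/(d+1)^2$ and $8/(d(d+1)^2)$, respectively, and all others earn nothing.
The value is thus $O(1/k^2)$, far below $B(k,k+1)\sim1/(k\ln k)$.

\section{Booby Trap Game on a Planar or Bounded-Degree Network}
\label{sec:planar}

In a network such as a grid, a few points suffice to cut something off, but what they cut off is tiny.
The next definition takes length into account.
For $C\ge1$, call $Q$ \textit{$(k,C)$-breakable} if there is a set $Z$ of at most $Ck$ points such that the components of $Q\setminus Z$ of length at most $\min\{C/k,1/2\}$ have total length at least $1/C$.
The points of $Z$ need not be nodes, and increasing $C$ preserves the property.
This section places no restriction on the lengths of the arcs.

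\subsection{Networks That Are Not Breakable}

The first theorem holds for all networks and all $k$.
Its proof uses a cut at a random radius, a standard form of the region growing of \cite{LeightonRao}.

\begin{theorem}\label{thm:unbreakable}
For every $\eps>0$, there is a $C$ such that $V_k(Q)\ge(1-\eps)v_k$ for every $k\ge1$ and every network $Q$ that is not $(k,C)$-breakable.
\end{theorem}
\textit{Proof.}
Assume $\eps<1$, and put
\[
\eta=\frac{\eps}{39e},\quad s=\frac\eta k,\quad\delta=\eta^2,\quad C=\frac{12}{\eta^5},\quad x=\frac1{k+1}.
\]
Subdivide the arcs so that none is longer than $s$, and fix a strategy of the defender.
Let $H$ be the set of nodes of weight at least $\delta$, so that $|H|\le4k/\delta$.
Lemma~\ref{lem:bundles} gives at most $k/\eta$ bundles.

Consider a bundle $F$.
For a node $u\notin H$, let $\rho(u)$ be the least weight of a path that avoids $H$ and joins a node of $F\cup\{t(F)\}$ to $u$, with $\rho(u)=\infty$ if there is no such path.
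The \textit{region} of $F$ is $R(F)=\{u:\rho(u)\le3\delta\}$.
For $z\in[\delta,2\delta]$, the set $\{u:\rho(u)-q(u)\le z<\rho(u)\}$ lies in $R(F)$, and its average size over $z$ is at most $q(R(F))/\delta$.
Choose a $z$ for which the size is at most this average, and call the set $Z_F$.

The nodes of $F\cup\{t(F)\}$ have $\rho<\delta$, so this connected set lies in one component $D_F$ of $Q\setminus(H\cup Z_F)$.
A neighbor of a node with $\rho\le z$ either has $\rho\le z$ or belongs to $H\cup Z_F$.
Hence all nodes of $D_F$ are in $R(F)$, and the definition of $q$ gives $\la(D_F)\le q(R(F))/k$.

We claim that some set $L$ of nodes outside $H$ satisfies $x(|L|-1)\le8\eta$ and meets the regions of bundles of total length at least $1-3\eta$.
There are two cases.
\begin{enumerate}
\item
Suppose $k\ge2/\eta^2$.
Call a bundle \textit{light} if $q(R(F))<1/\eta^2$, and let $Z$ be the union of $H$ and the sets $Z_F$ of the light bundles.
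Then $|Z|\le4k/\eta^2+k/\eta^5\le Ck$.
Each component of $Q\setminus Z$ that meets a light bundle or a short component of $Q\setminus H$ has length at most $1/(\eta^2k)\le\min\{C/k,1/2\}$.
As $Q$ is not breakable, the bundles that are not light have total length at least $1-\eta$.

Place each node $u\notin H$ in $L$ independently with probability $\eta q(u)$.
The mean of $|L|$ is at most $4\eta k$, and $L$ misses the region of a bundle that is not light with probability at most $e^{-1/\eta}\le\eta$.
In some outcome, therefore, $|L|\le8\eta k$ and the missed bundles that are not light have total length at most $2\eta$.
\item
Suppose $k<2/\eta^2$.
Let $Z$ be the union of $H$ and all the sets $Z_F$.
Since $|Z_F|\le4k/\delta\le8/\eta^4$, again $|Z|\le Ck$.
As $Q$ is not breakable and $C/k>1/2$, some component $G$ of $Q\setminus Z$ has length more than $1-1/C$.
It lies in a long component of $Q\setminus H$, so the bundles have total length at least $1-\eta$.
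Each bundle $F$ has length at least $s>1/C$, so it meets $G$, and hence $G\subseteq D_F$.
Let $L$ consist of one node of $G$.
\end{enumerate}

Now form a layout with one port per cell, so that $d=1$.
The cells are the bundles $F$ whose regions meet $L$.
The port of $F$ is a node of $L\cap R(F)$, and the link consists of $t(F)$ and a path of weight at most $3\delta$ from $F\cup\{t(F)\}$ to the port.
The cost is at most $4\delta k/\eta=4\eta k$, and each port is trapped with probability less than $\delta$.
Apply Lemma~\ref{lem:sampling} with $M=1$ and $f=1$.
The five terms of \eqref{eq:error} are at most $3\eta$, $\eta$, $16\eta$, $3\eta$ and $16\eta$.
Since $(1-x)^k\ge1/e$, the attacker earns at least $x((1-x)^k-39\eta)\ge(1-\eps)v_k$.
\hfill $\Box$

\subsection{Defender's Patch Strategy}

The converse of Theorem~\ref{thm:unbreakable} fails in general.
For large $k$ and $N$, the network $K_{2k,N}$ is $(k,2)$-breakable, yet its value is $(1-o(1))v_k$ by Corollary~\ref{cor:threshold}.
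The converse does hold for large $k$ if the network is planar or has bounded degree.
The defender marks out small \textit{patches} and puts at most one trap in each, which hurts an attacker who concentrates on a few patches.
She also guards the points of $Z$ occasionally, which hurts an attacker who visits many.

\begin{theorem}\label{thm:breakable}
For every $C\ge1$, there exist $\eps>0$ and $k_0$ with the following property.
If $k\ge k_0$, and $Q$ is a $(k,C)$-breakable network that is planar or has maximum degree at most $C$, then $V_k(Q)\le(1-\eps)v_k$.
\end{theorem}
\textit{Proof.}
We may assume $C\ge6$.
Let $Z$ be as in the definition of breakability.
Each component $D$ of $Q\setminus Z$ has a nonempty boundary $\partial D\subseteq Z$.
We first show that there are at most $C|Z|$ different boundaries, and that
\begin{equation}\label{eq:boundary}
\sum_{D:\,|\partial D|\ge3}|\partial D|\le C|Z|.
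\end{equation}
If the degrees are at most $C$, both claims hold because a point of $Z$ borders at most $C$ components.
If $Q$ is planar, then so is the simple bipartite graph joining each component to its boundary points.
If $n$ components have at least three boundary points and the sum in \eqref{eq:boundary} is $n'$, Euler's formula gives $3n\le n'\le2(n+|Z|)$.
Thus $n\le2|Z|$ and $n'\le6|Z|$.
The different two-point boundaries are the edges of a simple planar graph on $Z$, so there are at most $3|Z|$ of them.
There are at most $|Z|$ one-point boundaries, and both claims follow.

Put
\[
a=\frac1{2C^3},\qquad\gamma=\frac a{12C^2},\qquad\theta=\frac\gamma{40C^3}.
\]
For each boundary, take the components of length at most $C/k$ that have this boundary, and collect them into \textit{groups} of length between $a/k$ and $2C/k$ until less than $a/k$ remains.
The remainders have total length at most $C|Z|a/k\le1/(2C)$.
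The number $m$ of groups therefore satisfies $k/(4C^2)\le m\le k/a$.
Let $\omega(z)$ be the number of groups whose boundary contains $z$.
By \eqref{eq:boundary},
\[
\sum_{z\in Z}\omega(z)\le2m+C|Z|\le5C^3k.
\]
In group $i$, choose a measurable patch $P_i$ of length $a/k$.
The patches have total length at least $3\gamma$.

The defender generates traps by the following independent choices.
\begin{enumerate}
\item Each patch receives one uniformly placed trap with probability $(1-\theta)a$.
\item The rest of the network receives a Poisson process of traps with rate $(1+\gamma\theta)k$.
\item Each $z\in Z$ receives a trap with probability $1-\exp(-8\theta^2\omega(z))$.
\end{enumerate}
The mean number of traps is at most $(1+\gamma\theta-3\gamma\theta+40C^3\theta^2)k=(1-\gamma\theta)k$.
By the Chernoff bound, the number exceeds $k$ with probability at most $\exp(-\gamma^2\theta^2k/2)$.
In that event she plays any $k$ points.
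Otherwise she plays the generated traps and places any spare ones arbitrarily.

Let $S$ be connected, and write $y=k\la(S)$ and $y_i=k\la(S\cap P_i)$.
Let $\pi$ be the probability that $S$ contains no generated trap.
Since $\theta\le1/2$, we have $-\ln(1-(1-\theta)y_i)\ge(1-\theta)y_i+y_i^2/8$, and so
\[
-\ln\pi\ge(1+\gamma\theta)y+\sum_{i=1}^m\Big(\frac{y_i^2}8-2\theta y_i\Big)+8\theta^2\sum_{z\in S\cap Z}\omega(z).
\]
Each term of the first sum is at least $-8\theta^2$, and it vanishes unless $S$ meets group $i$.
If $S$ avoids $Z$, it meets at most one group.
Otherwise, being connected, it contains a boundary point of every group that it meets.
In either case it meets at most $1+\sum_{z\in S\cap Z}\omega(z)$ groups, so $-\ln\pi\ge(1+\gamma\theta)y-8\theta^2$.
Maximizing over $y$ gives
\[
V_k(Q)\le\frac{e^{8\theta^2}}{1+\gamma\theta}\cdot\frac1{ek}+e^{-\gamma^2\theta^2k/2}.
\]
The first fraction is a constant less than $1$, because $8\theta^2<\gamma\theta/2\le\ln(1+\gamma\theta)$.
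The theorem follows since $kv_k\to1/e$.
\hfill $\Box$

\bigskip

Together, Theorems~\ref{thm:unbreakable} and~\ref{thm:breakable} give the following characterization.

\begin{corollary}\label{cor:iff}
Let $k_n\to\infty$, and let $Q_1,Q_2,\ldots$ be planar networks, or networks with a common bound on their degrees.
Then $V_{k_n}(Q_n)/v_{k_n}\to1$ if and only if, for each $C$, the network $Q_n$ is $(k_n,C)$-breakable for only finitely many $n$.
\end{corollary}

Every network has a connected subset of length $1/(k+1)$, so the uniform strategy concedes exactly $v_k$.
The corollary therefore says precisely when that strategy is asymptotically optimal on such networks.

\subsection{Square Grid}

\begin{corollary}
Let $G_n$ be the $n\times n$ grid with equal arcs, and let $k=k(n)\ge1$.
Then $V_k(G_n)/v_k\to1$ as $n\to\infty$ if and only if $k=o(n^2)$.
\end{corollary}
\textit{Proof.}
First, suppose $k\ge\sigma n^2$ along a subsequence, where $\sigma>0$.
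The nodes and at most $k$ further points cut the grid into pieces of length at most $1/k$, so Theorem~\ref{thm:breakable} applies with $C=1+1/\sigma$.

Second, suppose $k=o(n^2)$.
Fix $C$, and let $Z$ have at most $Ck$ points.
Put $m=\min\{n,\lceil2n\sqrt{C/k}\,\rceil\}$, which tends to infinity.
Divide the nodes into rectangular subgrids with between $m$ and $2m$ nodes on each side.
The arcs between subgrids have total length $O(1/m)$.
At most $4C^2k/m$ subgrids contain $m/(4C)$ or more points of $Z$, and their total length is $O(km/n^2)=O(\sqrt k/n)$.

In any other subgrid, the rows and columns that avoid $Z$ form a connected set with at least a fraction $1-1/(4C)$ of its length.
The subgrid is either all of $G_n$ or has length at least $m^2/(2n^2)\ge2C/k$, so this connected set is longer than $\min\{C/k,1/2\}$.
The components of $G_n\setminus Z$ of at most that length thus have total length at most $1/(4C)+o(1)$.
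Hence $G_n$ is not $(k,C)$-breakable for large $n$, and Theorem~\ref{thm:unbreakable} applies.
\hfill $\Box$

\section{Conclusions}
\label{sec:conclusions}

For networks with short arcs and large connectivity $d$, we have found asymptotically how much the attacker can guarantee against any number $k$ of traps.
Connectivity $k+1$ brings him within a logarithmic factor of the Euclidean value, and connectivity $ek/(e-1)$ brings him asymptotically all of it.
For planar networks and networks of bounded degree, we have characterized when a defender with many traps can beat the uniform strategy by a constant factor.

These results are asymptotic, and the constants in the proofs are far too large for numerical use.
In addition, the attacker's mixed strategies come from the minimax theorem, since what we construct is a reply to each strategy of the defender.
It would be useful to have explicit strategies with good error bounds.
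It is also open to find $W(k,d)$ exactly for small parameters, starting with two traps on a 3-connected network.

\end{document}
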